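# Iteration complexity of a limited memory algorithm for convex inequality constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limited memory BFGS interior point algorithm of Armand and Ségalat is known to converge r-linearly for each fixed barrier parameter, on convex problems with Lipschitz gradients whose Lagrangian is strongly convex for some multiplier. We bound the total number of iterations needed to reach an accuracy $\varepsilon$ from a strictly feasible point, as the barrier parameter tends to zero. Under the same assumptions, and for a fixed memory, the bound is polynomial in $1/\varepsilon$. If strong convexity holds at an optimal multiplier, the linear rate is independent of the barrier parameter. The original stopping tolerances then give $O(\log^2(1/\varepsilon))$ iterations, an order attained on problems of growing dimension, and a looser tolerance gives $O(\log(1/\varepsilon))$. With this tolerance and a stricter rule for storing the vector pairs, strong convexity can be replaced by a nonempty bounded solution set. The bound is then $O(1/\varepsilon)$, and $O(\log(1/\varepsilon))$ under quadratic growth.

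**Key words:** constrained optimization, interior point method, iteration complexity, limited memory method, linear convergence, quasi-Newton method

## 1 Introduction

We study the algorithm proposed by Armand and Ségalat [1] for the problem

$$\begin{cases}\min\ f(x),\\ c(x)\ge 0,\end{cases}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, the components of $c:\mathbb R^n\to\mathbb R^m$ are concave, and all gradients are Lipschitz continuous. It is a feasible primal-dual interior point method, in which the Hessian of the Lagrangian is replaced by a BFGS matrix built from at most $r$ vector pairs. An iteration consists of one linear system and one backtracking line search.

Theorem 4.3 of [1] states that the iterates converge r-linearly when the barrier parameter $\mu$ is fixed and the Lagrangian is strongly convex for some multiplier. The dependence of the rate on $\mu$ and $n$ is not controlled, so the theorem does not bound the work needed to solve (1.1). We prove the following results, in which $\varepsilon$ bounds the residuals of the optimality conditions.

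- Under the assumptions of [1], the merit function converges q-linearly with an explicit factor (Theorem 4.5). The complete algorithm needs $O(\varepsilon^{-(r+2)}\log(1/\varepsilon))$ iterations.
- Suppose that the Lagrangian is strongly convex at an *optimal* multiplier, as it is when $f$ is strongly convex. Then the factor is independent of $\mu$. With the tolerances of [1], the algorithm needs $O(\log^2(1/\varepsilon))$ iterations (Corollary 4.6). No bound independent of $n$ has a smaller order (Proposition 4.7).
- Under the same hypothesis, with a gradient tolerance proportional to $\sqrt\mu$, each value of $\mu$ costs a bounded number of iterations. The whole primal sequence converges r-linearly and the total is $O(\log(1/\varepsilon))$. A short step version, started near the central path, has the classical factor $\sqrt m$ (Corollary 4.6).
- With this tolerance and a stricter storage rule, a nonempty bounded solution set suffices for a bound $O(1/\varepsilon)$. Quadratic growth restores $O(\log(1/\varepsilon))$ (Theorem 5.1).

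We do not assume the existence of second derivatives, strict complementarity, or linear independence of the active gradients.

The closest earlier work, besides [1], concerns the full BFGS version of the method. Armand, Gilbert and Jan-Jégou [2, 3] prove superlinear convergence for fixed $\mu$ and convergence as $\mu\to0$, without counting iterations. A Tikhonov-regularized limited memory interior point method is studied in [4].

Global linear convergence of path following methods is classical when exact second derivatives are used and their variation is controlled, for instance by self-concordance [5, 6]. Quasi-Newton complexity bounds are known for linear programming [7] and for linear objectives with a strongly self-concordant barrier [8]. Without self-concordance, Hamad and Hinder [9] obtain $\tilde O(\varepsilon^{-2/3})$ iterations on convex problems. This is better than our bound for merely convex problems, but it uses exact, Lipschitz continuous Hessians. Azmi and De Marchi [10] apply a proximal gradient method to the barrier problems, with smoothness estimates that deteriorate as $\mu\to0$. Outside the interior point framework, Zhang and Lan [11] attain optimal numbers of gradient evaluations by solving a constrained quadratic program at each step. We do not improve their evaluation counts. To our knowledge, no logarithmic iteration bound was known for a limited memory interior point method with nonlinear constraints.

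Section 2 recalls the algorithm and Section 3 estimates the progress of one iteration. The main theorem and its consequences are in Section 4. Section 5 deals with problems that are not strongly convex.

## 2 Outline of the algorithm

We keep the notation of [1]. The columns of $\nabla c(x)$ are the gradients of the components $c_{(i)}$. The diagonal matrices formed from $c(x)$ and $\lambda$ are $C(x)$ and $\Lambda$, the vector of ones is $e$, and norms are Euclidean. The Lagrangian is $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$. The iterates belong to

$$Z=\{z=(x,\lambda):\ c(x)>0,\ \lambda>0\},$$

and the starting point is denoted by $\bar z=(\bar x,\bar\lambda)\in Z$. We call $z\in Z$ an *$\varepsilon$-solution* if $\|\nabla_x\ell(z)\|\le\varepsilon$ and $\lambda^\top c(x)\le\varepsilon$.

For a given $\mu>0$, the inner iterations aim at the system

$$\nabla_x\ell(z)=0,\qquad C(x)\lambda=\mu e,\qquad z\in Z.\tag{2.1}$$

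Given $z\in Z$ and a symmetric positive definite matrix $M$, the direction $d=(d^x,d^\lambda)$ solves

$$Md^x-\nabla c(x)d^\lambda=-\nabla_x\ell(z),\qquad \Lambda\nabla c(x)^\top d^x+C(x)d^\lambda=\mu e-C(x)\lambda.\tag{2.2}$$

With $\varphi_\mu(x)=f(x)-\mu\sum_i\log c_{(i)}(x)$, this gives

$$\big(M+\nabla c(x)\Lambda C(x)^{-1}\nabla c(x)^\top\big)d^x=-\nabla\varphi_\mu(x).\tag{2.3}$$

Let $h(t)=t-1-\log t\ge0$ and $H(v)=\sum_ih(v_i)$. Up to an additive constant, the merit function of [1] is

$$\psi_\mu(z)=\varphi_\mu(x)+\mu H\big(C(x)\lambda/\mu\big).$$

The line search tries $\alpha=1$ and replaces each rejected $\alpha$ by a number in $[\xi\alpha,\xi'\alpha]$, until $z_+=(x_+,\lambda_+)=z+\alpha d$ satisfies

$$z_+\in Z\quad\text{and}\quad\psi_\mu(z_+)\le\psi_\mu(z)+\omega\alpha\nabla\psi_\mu(z)^\top d.\tag{2.4}$$

The pair

$$s=x_+-x,\qquad y=\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+)\tag{2.5}$$

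is stored if $y^\top s>0$ and $y^\top s\ge\eta\|y\|^2$. Only the last $r$ stored pairs are kept. If the memory is empty, $M=I$. Otherwise one starts from $(y^\top y/y^\top s)I$, computed with the newest pair, and applies the update

$$M\leftarrow M-\frac{Mss^\top M}{s^\top Ms}+\frac{yy^\top}{y^\top s}\tag{2.6}$$

with each pair in turn.

Outer iteration $j\ge0$ uses $\mu_j=\mu_0\beta^{-j}$. It ends as soon as a new iterate satisfies

$$\|\nabla_x\ell(z)\|\le\tau_j\quad\text{and}\quad\|C(x)\lambda-\mu_je\|\le\theta\mu_j.\tag{2.7}$$

We write $N_j$ for its number of inner iterations. The listing in [1] writes this test with the preceding inner index; we apply it to the point that is passed to the next outer iteration. The values used in [1] are $\mu_0=1$, $\beta=10$, $\theta=0.999$ and $\tau_j=10\mu_j$. The steps are collected in Appendix A.

## 3 Estimates for one iteration

The following assumption holds throughout the paper.

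**Assumption 3.1** *The functions $f$ and $-c_{(i)}$, $1\le i\le m$, are convex and differentiable on $\mathbb R^n$. Their gradients are Lipschitz continuous, with best constants $L_0$ and $L_i$.*

For $\lambda\ge0$, let $L(\lambda)=L_0+\sum_i\lambda_{(i)}L_i$, and let $\kappa(\lambda)$ be the largest $\kappa\ge0$ such that $\ell(\cdot,\lambda)-\frac\kappa2\|\cdot\|^2$ is convex. If $0<t\le1$ and $\lambda'\ge t\lambda$, then $\ell(\cdot,\lambda')-t\ell(\cdot,\lambda)$ is convex, and

$$\kappa(\lambda')\ge t\kappa(\lambda),\qquad L(\lambda')\ge tL(\lambda).\tag{3.1}$$

We need some elementary properties of $h$. The formula $h(1+u)=u^2\int_0^1t(1+tu)^{-1}dt$ gives

$$h(1+u)\ge\frac{u^2}{2\max(1,1+u)}\quad(u>-1),\qquad h(1+u)\le u^2\quad(u\ge-\tfrac12).\tag{3.2}$$

It also shows that $h(1+u)/u^2$ is decreasing. Hence, for $v>0$,

$$h(1+\|v-e\|)\le H(v)\le h(1-\|v-e\|),\tag{3.3}$$

where the second inequality requires $\|v-e\|<1$. Since $\log t\le t/2$,

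$$h(t)\le K\quad\Longrightarrow\quad\exp(-K-1)\le t\le2K+2.\tag{3.4}$$

Finally, $H(\beta v)=H(v)+(\beta-1)e^\top(v-e)+mh(\beta)$, so that

$$\|v-e\|\le\theta\quad\Longrightarrow\quad H(\beta v)\le K_\beta:=h(1-\theta)+(\beta-1)\theta\sqrt m+mh(\beta).\tag{3.5}$$

### 3.1 Decrease of the merit function

Consider one inner iteration from an arbitrary $z\in Z$. Let $a$, $b$ and $\chi$ be positive numbers such that

$$aI\preceq M\preceq bI,\qquad\chi\ge\max\big(1,L(\lambda)/a\big).$$

As is usual for barrier methods (see [5, 12]), we measure the step in relative terms. Put

$$v=\frac{C(x)\lambda}\mu,\qquad\nu=\min(1,v_1,\dots,v_m),\qquad p_i=\frac{\nabla c_{(i)}(x)^\top d^x}{c_{(i)}(x)},\qquad q_i=\frac{d^\lambda_{(i)}}{\lambda_{(i)}}.$$

The second equation of (2.2) reads $p_i+q_i=1/v_i-1$. Together with (2.3), it gives

$$D:=-\nabla\psi_\mu(z)^\top d=(d^x)^\top Md^x+\mu\sum_iv_ip_i^2+\mu\sum_i\frac{(1-v_i)^2}{v_i}.$$

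Define $\delta\ge0$ by $\delta^2=\nu D/\mu=A+B+E$, where

$$A=\frac\nu\mu(d^x)^\top Md^x,\qquad B=\nu\sum_iv_ip_i^2,\qquad E=\nu\sum_i\frac{(1-v_i)^2}{v_i}=\nu\sum_iv_i(p_i+q_i)^2.$$

The factor $\nu$ makes the next estimate valid at any distance from the central path. We set $\zeta=\omega(1-\omega)\xi/6$.

**Lemma 3.2** *The line search terminates, and*

$$\alpha\ge\frac{\zeta\nu}{\omega\chi\max(1,\delta)},\qquad\psi_\mu(z)-\psi_\mu(z_+)\ge\frac{\zeta\mu}\chi\min(\delta,\delta^2).$$

**Proof.** Let $\bar t=(1-\omega)/(6\chi\max(1,\delta))$. We show that every $\alpha=\nu t$ with $0<t\le\bar t$ satisfies (2.4). Note that $\chi t^2\delta^2\le1/36$. Since $\nu\le v_i$,

$$\|\alpha p\|^2\le t^2B,\qquad\|\alpha(p+q)\|^2\le t^2E,\qquad\|\alpha q\|^2\le2t^2(B+E).$$

Introduce the nonnegative remainders

$$R_0=\frac{f(x+\alpha d^x)-f(x)-\alpha\nabla f(x)^\top d^x}\mu,\qquad R_i=1+\alpha p_i-\frac{c_{(i)}(x+\alpha d^x)}{c_{(i)}(x)}.$$

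The Lipschitz conditions and the inequality $1/c_{(i)}(x)\le\lambda_{(i)}/(\mu\nu)$ give

$$\sum_{i=0}^mR_i\le\frac{L(\lambda)\alpha^2\|d^x\|^2}{2\mu\nu}\le\frac{\chi t^2A}2\le\frac1{72}.$$

Thus $|\alpha p_i-R_i|\le1/2$ and $|\alpha q_i|\le1/2$, so $z+\alpha d\in Z$. Expanding the merit function, we find that $\big(\psi_\mu(z+\alpha d)-\psi_\mu(z)+\alpha D\big)/\mu$ equals

$$R_0+\sum_{i=1}^m\Big[2R_i+2h(1+\alpha p_i-R_i)+h(1+\alpha q_i)+v_i\alpha^2p_iq_i-v_i(1+\alpha q_i)R_i\Big].$$

The last term in the bracket is nonpositive. By (3.2), $2h(1+\alpha p_i-R_i)\le4\alpha^2p_i^2+R_i$ and $h(1+\alpha q_i)\le\alpha^2q_i^2$. Also $p_iq_i\le(p_i+q_i)^2/4$. The expression is therefore at most

$$t^2\Big(\tfrac32\chi A+4B+2(B+E)+\tfrac14E\Big)\le6\chi t^2\delta^2\le(1-\omega)t\delta^2=(1-\omega)\frac{\alpha D}\mu.$$

This proves (2.4). The accepted step is thus at least $\xi\nu\bar t$, which is the first claim. The second follows because the decrease is at least $\omega\alpha D=\omega\alpha\mu\delta^2/\nu$. □

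**Lemma 3.3** *Suppose that $\delta\le1/4$. Let $\lambda'=\lambda+d^\lambda$ and $v'=C(x)\lambda'/\mu$. Then $\lambda'>0$ and*

$$\alpha\ge\frac{3\zeta}{4\chi},\qquad\|v-e\|\le\frac43\delta,\qquad H(v)+H(v')\le\frac{16}9\delta^2,\qquad\|\nabla_x\ell(x,\lambda')\|^2\le\frac43b\mu\delta^2.$$

**Proof.** We have $E\ge(1-\nu)^2$, so $\nu\ge3/4$ and Lemma 3.2 gives the bound on $\alpha$. Next, $(1-v_i)^2/v_i\le E/\nu\le1/12$, so $v_i\le4/3\le16\nu/9$. Since $v_i'=1-v_ip_i$, it follows that

$$\|v-e\|^2\le\tfrac{16}9E,\qquad\|v'-e\|^2\le\tfrac{16}9B\le\tfrac19.$$

Hence $\lambda'>0$, and (3.2) bounds $H(v)+H(v')$. By (2.2), $\nabla_x\ell(x,\lambda')=-Md^x$, and $\|Md^x\|^2\le b\mu A/\nu$. □

### 3.2 The residual and the limited memory matrices

The stopping test involves $\rho:=\|\nabla_x\ell(z)\|$. Estimating it through the merit function alone would lose a power of $\mu$, so we follow it separately. Write $\rho_+=\|\nabla_x\ell(z_+)\|$ and $\pi=\psi_\mu(z)-\psi_\mu(z_+)$.

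**Lemma 3.4** *One has*

$$\rho_+\le(1-\alpha)\rho+\alpha\big(b+L(\lambda_+)\big)\|d^x\|,\qquad\alpha\|d^x\|^2\le\frac\pi{\omega a}.\tag{3.6}$$

*Consequently, if $0<\gamma\le\omega a/\big(2(b+L(\lambda_+))^2\big)$, the iteration decreases $\psi_\mu+\gamma\rho^2$ by at least $\pi/2+\alpha\gamma\rho^2$.*

**Proof.** Equations (2.2) and (2.5) give $\nabla_x\ell(z_+)=(1-\alpha)\nabla_x\ell(z)+y-Ms$, which implies the first inequality. The second follows from $\pi\ge\omega\alpha D\ge\omega\alpha a\|d^x\|^2$. By convexity of the square, (3.6) yields $\gamma\rho_+^2\le(1-\alpha)\gamma\rho^2+\pi/2$. □

The trace and determinant argument of [1, Lemma 4.2] produces constants that depend on $n$. Bounds free of the dimension are known, see [13, Lemma 4.1]. We prove the version that we need.

**Lemma 3.5** *Let $0<a_1\le1\le a_2$ and $P=a_2/a_1$. If all the stored pairs satisfy $y^\top s\ge a_1\|s\|^2$ and $\|y\|^2\le a_2\,y^\top s$, then*

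$$\frac{a_1}{(r+1)P^r}\,I\preceq M\preceq(r+1)a_2\,I.$$

**Proof.** The initial matrix lies between $a_1I$ and $a_2I$, and each update (2.6) adds at most $a_2I$. This gives the upper bound.

The update replaces $M^{-1}$ by $\Pi^\top M^{-1}\Pi+ss^\top/(y^\top s)$, where $\Pi=I-ys^\top/(y^\top s)$. If $w=\Pi u$, then $s^\top w=0$ and $u-w$ is a multiple of $y$. By Bessel's inequality,

$$\|u\|^2\ge\|w\|^2-\frac{(w^\top y)^2}{\|y\|^2}\ge\|w\|^2\frac{(y^\top s)^2}{\|y\|^2\|s\|^2}\ge\frac{\|w\|^2}P.$$

Thus $\|\Pi\|^2\le P$, and $\|M^{-1}\|\le(1+P+\dots+P^r)/a_1$. □

## 4 Convergence analysis

Let $f^*$ be the optimal value of (1.1). An optimal multiplier is a vector $\lambda^*\ge0$ such that $\inf_x\ell(x,\lambda^*)=f^*$. We use two forms of strong convexity.

**Assumption 4.1** *There exists $\hat\lambda\ge0$ such that $\kappa(\hat\lambda)>0$.*

**Assumption 4.2** *There exists an optimal multiplier $\lambda^*$ such that $\kappa(\lambda^*)>0$.*

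Assumptions 3.1 and 4.1 are the hypotheses of [1, Theorem 4.3]. The multiplier there has no sign restriction, but replacing it by its positive part only adds a convex function to the Lagrangian. An inactive ball constraint is enough to satisfy Assumption 4.1. Assumption 4.2 asks that the curvature persist as $\mu\to0$. It holds if $f$ is strongly convex, or if a strongly concave constraint has a positive optimal multiplier.

### 4.1 Rate of the inner iterations

**Lemma 4.3** *Under Assumption 4.1, system (2.1) has a unique solution $z_\mu=(x_\mu,\lambda_\mu)$, and $\kappa_\mu:=\kappa(\lambda_\mu)>0$. Put $\Delta_\mu(z)=\psi_\mu(z)-\psi_\mu(z_\mu)$. For $z\in Z$ and any $\lambda'>0$, let*

$$v=C(x)\lambda/\mu,\qquad w=C(x)\lambda_\mu/\mu,\qquad v'=C(x)\lambda'/\mu.$$

*Then*

$$\Delta_\mu(z)\ge\frac{\kappa_\mu}2\|x-x_\mu\|^2+\mu H(w)+\mu H(v),\tag{4.1}$$

$$\Delta_\mu(z)\le\frac2{\kappa_\mu}\|\nabla_x\ell(x,\lambda')\|^2+2\mu H(v')+\mu H(v).\tag{4.2}$$

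**Proof.** For every $\lambda'>0$, we have $\kappa(\lambda')>0$ by (3.1), and

$$\varphi_\mu(x)=\ell(x,\lambda')+\mu H\big(C(x)\lambda'/\mu\big)+\mu\sum_i\big(1+\log(\lambda'_{(i)}/\mu)\big).\tag{4.3}$$

Hence $\varphi_\mu$ has compact level sets in $\{c>0\}$. A minimizer $x_\mu$, with $\lambda_\mu=\mu C(x_\mu)^{-1}e$, solves (2.1). For any solution of (2.1), the identity (4.3) with $\lambda'=\lambda_\mu$ gives

$$F:=\varphi_\mu(x)-\varphi_\mu(x_\mu)\ge\frac{\kappa_\mu}2\|x-x_\mu\|^2+\mu H(w).$$

This proves uniqueness and (4.1), since $\Delta_\mu(z)=F+\mu H(v)$. For an arbitrary $\lambda'>0$, (4.3) and convexity give

$$F\le\|\nabla_x\ell(x,\lambda')\|\,\|x-x_\mu\|+\mu H(v')\le\frac{\|\nabla_x\ell(x,\lambda')\|^2}{\kappa_\mu}+\frac F2+\mu H(v'),$$

and (4.2) follows. □

**Lemma 4.4** *Under Assumption 4.1, problem (1.1) has a solution, and every solution $x^*$ satisfies $\kappa_\mu\|x_\mu-x^*\|^2\le2m\mu$. On $(0,\mu_0]$, the path $z_\mu$ is bounded and $\kappa_\mu/\mu$ is bounded away from zero. Under Assumption 4.2, $\kappa_\mu\ge\kappa(\lambda^*)/m$ for all $\mu>0$.*

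**Proof.** On the feasible set $f\ge\ell(\cdot,\hat\lambda)$. The feasible level sets of $f$ are thus compact, and a solution exists. For every $x$,

$$f(x_\mu)-m\mu+\frac{\kappa_\mu}2\|x-x_\mu\|^2\le f(x)-\lambda_\mu^\top c(x),$$

because $x_\mu$ minimizes $\ell(\cdot,\lambda_\mu)$. Taking $x=x^*$ gives the distance estimate and $f(x_\mu)\le f^*+m\mu$, so $x_\mu$ is bounded. Taking $x=\bar x$ bounds $\lambda_\mu$. The components $\mu/c_{(i)}(x_\mu)$ of $\lambda_\mu$ are at least a positive constant times $\mu$, and by (3.1) the same holds for $\kappa_\mu$.

Under Assumption 4.2, $(\lambda^*)^\top c(x_\mu)\le f(x_\mu)-f^*\le m\mu$. Hence $\lambda_\mu\ge\lambda^*/m$, and (3.1) applies. □

To state the main result, put

$$\bar L=\max\Big(1,\sup_{0<\mu\le\mu_0}L(\lambda_\mu)\Big),\qquad\bar\kappa_j=\min(1,\kappa_{\mu_0},\dots,\kappa_{\mu_j}).$$

The starting point enters through $\tau_{-1}:=\|\nabla_x\ell(\bar z)\|$ and $\bar v:=C(\bar x)\bar\lambda/\mu_0$.

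**Theorem 4.5** *Suppose that Assumptions 3.1 and 4.1 hold. Let $j\ge0$, and let $K\ge1$ satisfy*

$$K\ge\frac{2\tau_{i-1}^2}{\bar\kappa_i\mu_i}+3\max\big(K_\beta,H(\bar v)\big),\qquad i=0,\dots,j.\tag{4.4}$$

*Put $T=(2K+2)\exp(K+1)$. Let $P_j=T^2\bar L/\bar\kappa_j$, or $P_j=\bar L/\bar\kappa_j$ if $c$ is affine, and*

$$S_j=\frac{64}\zeta(r+1)P_j^{r+1}\big(K+(r+1)P_j\big).$$

*Then the algorithm reaches outer iteration $j$, and the following holds with $\mu=\mu_j$.*

*(i) The inner iterates $z_k=(x_k,\lambda_k)$ of this outer iteration satisfy*

$$\Delta_\mu(z_0)\le K\mu,\qquad\Delta_\mu(z_{k+1})\le(1-1/S_j)\,\Delta_\mu(z_k),$$

$$\|x_k-x_\mu\|^2\le\frac{2K\mu}{\bar\kappa_j}(1-1/S_j)^k,\qquad\|\Lambda_\mu^{-1}(\lambda_k-\lambda_\mu)\|^2\le KT^2(1-1/S_j)^k.$$

*These estimates remain valid if the inner iterations are continued indefinitely.*

*(ii) The number of inner iterations satisfies*

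$$N_j\le1+S_j\log\max\left(\frac{2K}{h(1+\theta)},\ \frac{S_j^2\mu_j}{\tau_j^2}\right).$$

**Proof.** By induction on $j$, we may assume that the previous outer iterations have terminated.

We first locate the iterates. Let $i\le j$. At the first point of outer iteration $i$, we have $\rho\le\tau_{i-1}$ and, by (3.5), $H(C(x)\lambda/\mu_i)\le\max(K_\beta,H(\bar v))$. Then (4.2) with $\lambda'=\lambda$ and (4.4) give $\Delta_{\mu_i}\le K\mu_i$. The line search preserves this inequality.

By (4.1) and (3.4), throughout outer iteration $i$ the components of $v$ and $w$ lie in $[\exp(-K-1),2K+2]$. The componentwise ratio of $\lambda$ to $\lambda_{\mu_i}$ equals that of $v$ to $w$. Hence $\lambda_{\mu_i}/T\le\lambda\le T\lambda_{\mu_i}$. By (3.1), all the iterates up to and including outer iteration $j$ satisfy

$$\kappa(\lambda)\ge a_1:=\bar\kappa_j/T,\qquad L(\lambda)\le a_2:=T\bar L.$$

If $c$ is affine, $\kappa(\lambda)$ and $L(\lambda)$ are constant, and we take $a_1=\bar\kappa_j$ and $a_2=\bar L$ instead. In both cases $a_2/a_1=P_j$.

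By strong convexity and cocoercivity [14, Theorem 2.1.5], applied to $\ell(\cdot,\lambda_+)$, every pair (2.5) generated so far satisfies the hypotheses of Lemma 3.5. The results of Section 3 therefore apply during outer iteration $j$ with

$$a=\frac{a_1}{(r+1)P_j^r},\qquad b=(r+1)a_2,\qquad\chi=(r+1)P_j^{r+1},\qquad\gamma=\frac{\omega a}{8b^2}.$$

Let $\chi'=(r+1)P_j$. Then $\chi'\ge\max(1,b/\kappa_\mu)$ and $S_j=64\chi(K+\chi')/\zeta$.

Put $V=\Delta_\mu+\gamma\rho^2$. Since $\gamma\le1\le1/\bar\kappa_j$, (4.4) gives $V(z_0)\le2K\mu$. By Lemma 3.4,

$$V(z)-V(z_+)\ge\pi/2+\alpha\gamma\rho^2,$$

so $V\le2K\mu$ at every inner iterate. We distinguish two cases.

If $\delta>1/4$, Lemma 3.2 gives $\pi\ge\zeta\mu/(16\chi)$. Hence

$$\pi/2\ge\frac{\zeta V(z)}{64\chi K}\ge\frac{V(z)}{S_j}.$$

If $\delta\le1/4$, we apply (4.2) with $\lambda'=\lambda+d^\lambda$. By Lemma 3.3,

$$\Delta_\mu(z)\le\Big(\frac{8b}{3\kappa_\mu}+\frac{32}9\Big)\mu\delta^2\le8\chi'\mu\delta^2.$$

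Lemmas 3.2 and 3.3 then give $\pi/2\ge\Delta_\mu(z)/S_j$ and $\alpha\ge1/S_j$.

In either case, both $\Delta_\mu$ and $V$ are multiplied by at most $1-1/S_j$. The estimate on $x_k$ follows from (4.1). By (3.2) and (4.1),

$$\|v-w\|^2\le4(2K+2)\big(H(v)+H(w)\big)\le(2K+2)^2\Delta_\mu(z)/\mu.$$

The components of $\Lambda_\mu^{-1}(\lambda-\lambda_\mu)$ are $(v_i-w_i)/w_i$, which gives the estimate on $\lambda_k$ and proves (i).

By (4.1) and (3.3), the test (2.7) holds as soon as $V\le\min(\mu h(1+\theta),\gamma\tau_j^2)$. We have $V(z_k)\le2K\mu\exp(-k/S_j)$. Since $a_2\le P_j$, we also have

$$2K/\gamma\le16K(r+1)^3P_j^{r+2}/\omega\le S_j^2.$$

This proves (ii). □

A number $K$ satisfying (4.4) always exists, so part (i) with $j=0$ contains [1, Theorem 4.3]. The factor depends on the problem only through $K$ and the condition number $\bar L/\bar\kappa_j$.

### 4.2 Total number of iterations

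In the next statement, $\tau>0$ is any constant and the counts include all the inner iterations, as $\varepsilon\to0$. The tolerances in (a) and (b) are those of [1].

**Corollary 4.6** *Suppose that Assumption 3.1 holds.*

*(a) Under Assumption 4.1 and with $\tau_j=\tau\mu_j$, an $\varepsilon$-solution is found in $O(\varepsilon^{-(r+2)}\log(1/\varepsilon))$ iterations.*

*(b) Under Assumption 4.2 and with $\tau_j=\tau\mu_j$, Theorem 4.5 holds with $K$ and $S_j$ bounded independently of $j$. An $\varepsilon$-solution is found in $O(\log^2(1/\varepsilon))$ iterations.*

*(c) Under Assumption 4.2 and with $\tau_j=\tau\sqrt{\mu_j}$, the numbers $K$, $S_j$ and $N_j$ are bounded independently of $j$. An $\varepsilon$-solution is found in $O(\log(1/\varepsilon))$ iterations. The sequence of all the primal iterates converges r-linearly to the solution of (1.1).*

*(d) Under Assumption 4.2, let $\bar\kappa\in(0,1]$ be a lower bound of $\kappa_\mu$ on $(0,\mu_0]$ and let $Q=\bar L/\bar\kappa$. Take $\beta=1+1/\sqrt m$ and $\tau_j=\sqrt{\bar\kappa\mu_j}$, and suppose that $\bar z$ satisfies (2.7) for $j=0$. For $\varepsilon\le1$, an $\varepsilon$-solution is found in at most*

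$$\Gamma\,Q^{r+2}\log(2Q)\,\sqrt m\,\log(2+m\mu_0/\varepsilon^2)$$

*iterations, where $\Gamma$ depends only on $r$, $\omega$, $\xi$ and $\theta$.*

**Proof.** The last point of outer iteration $J$ is an $\varepsilon$-solution when $\max(\tau_J,2m\mu_J)\le\varepsilon$. Let $J$ be the first such index. In (a), (b) and (c), $J=O(\log(1/\varepsilon))$.

In (a), Lemma 4.4 bounds $\bar\kappa_j/\mu_j$ from below, so a single $K$ satisfies (4.4) for all $j$. Then $S_j=O(\mu_j^{-(r+2)})$ and $N_j=O((j+1)\mu_j^{-(r+2)})$. We sum over $j\le J$ and use $1/\mu_J=O(1/\varepsilon)$.

In (b) and (c), $\bar\kappa_j$ is bounded away from zero. Again a single $K$ works, and $S_j$ is bounded. Theorem 4.5 gives $N_j=O(j+1)$ in (b) and $N_j=O(1)$ in (c). By Theorem 4.5 and Lemma 4.4, every iterate of outer iteration $j$ satisfies $\|x-x^*\|=O(\beta^{-j/2})$. When $N_j$ is bounded, this is r-linear convergence of the whole sequence.

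In (d), (3.2) and (3.3) give $H(\bar v)\le K_\beta\le h(1-\theta)+2$, and the first term in (4.4) is at most $4$. Thus $K$ depends only on $\theta$. Since $\mu_j/\tau_j^2\le Q$, we obtain $N_j=O(Q^{r+2}\log(2Q))$. It suffices to reach $\mu_J\le\varepsilon^2/(2m)$, and $\log\beta\ge1/(2\sqrt m)$. □

In (b) and (c), the number of function evaluations has the same order as the number of iterations. Indeed, $\nu\ge\exp(-K-1)$, and Lemma 3.2 with $\pi\le K\mu$ bounds $\delta$. The step lengths are thus bounded away from zero.

For a fixed $\beta$, the number $K_\beta$ grows linearly with $m$. With nonlinear constraints, the constants in (a), (b) and (c) may therefore be exponential in $m$. This exponential factor is absent in (d), and also when the constraints are affine.

### 4.3 A lower bound

The second logarithm in (b) is a real cost of the tolerance $\tau\mu_j$. The example uses the tridiagonal quadratic of Nesterov [14, § 2.1]. We take one copy for each value of $\mu$ and keep it hidden until that value is nearly reached.

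**Proposition 4.7** *Fix the parameters of the algorithm, with $\mu_0=1$ and $\tau_j=\tau\mu_j$. There exists $\Gamma>0$ with the following property. For every large integer $J$, there is a problem with $1+J^2$ variables, one bound constraint, and a smooth objective satisfying $\frac12I\preceq\nabla^2f\preceq6I$, on which the algorithm needs at least $J^2/\Gamma$ iterations to find a $(\beta^{-J}/\Gamma)$-solution. The starting point satisfies $\bar v=1$ and $\tau_{-1}=8/3$.*

**Proof.** Write $x=(t,u^1,\dots,u^J)$ with $u^j\in\mathbb R^J$, and take $c(x)=t$. Let $G$ be the $J\times J$ tridiagonal matrix with diagonal entries $3$ and neighboring entries $-1$, so that $I\preceq G\preceq5I$. Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. With $\sigma_j=\sqrt{\mu_j}$ and $\vartheta\in(0,1]$, set

$$f(x)=\frac{t^2}2+\sum_{j=1}^J\Big[\frac12(u^j)^\top Gu^j-\vartheta\sigma_j^2\,g(t/\sigma_j)\sin(u^j_1/\sigma_j)\Big].$$

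The second derivatives of each nonquadratic term are $O(\vartheta)$. Those involving $t$ vanish unless $2\sigma_j<t<3\sigma_j$, which holds for at most $1+2\log(3/2)/\log\beta$ indices. The others lie in distinct diagonal positions. We can therefore fix $\vartheta$, independently of $J$, so that

$$\tfrac12I\preceq\nabla^2f\preceq6I,\qquad|\partial_tf(x)-t|\le t/4\quad(t>0).$$

Start from $t=3$, $u^j=0$ and $\lambda=1/3$. Then (4.4) holds with a $K$ independent of $j$ and $J$.

On the central path $t\,\partial_tf=\mu$, so $t\ge\sqrt\mu/2$. The lower bounds on $w$ and $v$ in the proof of Theorem 4.5 show that, during outer iteration $i$,

$$t\ge\exp(-K-1)\,\sigma_i/2,\qquad t\lambda\ge\exp(-K-1)\,\mu_i.\tag{4.5}$$

Choose an integer $l$ with $\beta^{l/2}\ge6\exp(K+1)$. Then $t\ge3\sigma_j$ during all the outer iterations $i\le j-l$.

At any stage, let $\mathcal E$ be the coordinate subspace spanned by the $t$-axis and by the coordinates in which $\nabla f$ has been nonzero at some iterate so far. If $\mathcal E$ contains all the primal iterates so far, it contains the vectors of all the stored pairs. By (2.6), it is then invariant under $M$ and under the matrix in (2.3), so $d^x\in\mathcal E$. By induction, the next primal iterate always belongs to $\mathcal E$.

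The gradient with respect to $u^j$ vanishes when $u^j=0$ and $t\ge3\sigma_j$. It is supported on the first $k+1$ coordinates when $u^j$ is supported on the first $k$. Hence, for $l\le j\le J$, at the end of outer iteration $j$ the vector $u=u^j$ is supported on its first

$$k:=N_{j-l+1}+\dots+N_j$$

coordinates.

Suppose also that $\sigma_j<1/(2\tau)$. Then $t\le2\sigma_j$ at this point. Otherwise $\lambda<2\mu_j/t<\sigma_j$ and $\partial_tf>3\sigma_j/2$, which contradicts (2.7). Thus

$$R:=\nabla_{u^j}f=Gu-\vartheta\sigma_j\cos(u_1/\sigma_j)\,(1,0,\dots,0)^\top,\qquad\|R\|\le\tau\sigma_j^2.$$

If $k<J$, the rows $k+1,k,\dots,2$ of this equation give successively $|u_i|\le5^{k-i}\|R\|$ for $i=k,\dots,1$. The first row then gives $\vartheta\sigma_j|\cos(u_1/\sigma_j)|\le5^k\|R\|$. Since $\cos s\ge1-|s|$, we obtain $\vartheta\sigma_j\le2\cdot5^k\|R\|$, that is,

$$5^k\ge\vartheta\beta^{j/2}/(2\tau).$$

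Whether or not $k<J$, there are thus constants $j_0$ and $\Gamma_0$, independent of $J$, such that $k\ge j/\Gamma_0$ for $j_0\le j\le J$. Summation gives

$$l\sum_{i=0}^JN_i\ge\frac{J^2-j_0^2}{2\Gamma_0}.$$

By (4.5), none of these iterates is an $\varepsilon$-solution if $\varepsilon<\exp(-K-1)\beta^{-J}$. □

On this family, the constants in Corollary 4.6 (b) and (c) do not depend on $J$. The tolerance $\tau\mu_j$ therefore costs $\Theta(J^2)$ iterations, whereas $\tau\sqrt{\mu_j}$ reaches the same accuracy in $O(J)$.

## 5 Problems without strong convexity

We now drop Assumptions 4.1 and 4.2. In exchange, a pair is stored only if

$$s\ne0\quad\text{and}\quad y^\top s\ge\eta\max(\|s\|^2,\|y\|^2),\tag{5.1}$$

where $\eta\in(0,1]$. This is a standard form of the cautious update of Li and Fukushima [15], see also [13]. The iterations are counted with a single potential function over all the values of $\mu$, in the spirit of Karmarkar [16]. The main step is to bound the multipliers.

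**Theorem 5.1** *Suppose that Assumption 3.1 holds and that the solution set $X^*$ of (1.1) is nonempty and bounded. Use the rule (5.1) and the tolerances $\tau_j=\tau\sqrt{\mu_j}$. Then every outer iteration terminates, the primal-dual iterates are bounded, and an $\varepsilon$-solution with $f(x)-f^*\le\varepsilon$ is found in $O(1/\varepsilon)$ iterations.*

*If, in addition, $\operatorname{dist}(x,X^*)^2=O(f(x)-f^*)$ on every bounded set of feasible points, then $O(\log(1/\varepsilon))$ iterations suffice.*

**Proof.** By Lemma 3.5, $aI\preceq M\preceq bI$ with fixed positive $a$ and $b$. The constants $\Gamma_i$ below do not depend on the iteration.

*The primal iterates are bounded.* Since $X^*$ is nonempty and bounded, convexity implies that $f$ grows at least linearly at infinity on the feasible set. Each concave function $c_{(i)}$ grows at most linearly. Hence there is $\Gamma_0$ such that

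$$\sum_i\log c_{(i)}(x)\le\Gamma_0+\frac{f(x)-f^*}{2\mu_0}\quad\text{whenever }c(x)>0.$$

For $\mu\le\mu_0$, it follows that

$$\Psi_\mu(z):=\psi_\mu(z)-f^*+\Gamma_0\mu\ge\tfrac12\big(f(x)-f^*\big)+\mu H(v)\ge0.\tag{5.2}$$

The inner iterations decrease $\Psi_\mu$. At the last point $z$ of outer iteration $j$, (3.5) and the two preceding inequalities give

$$\Psi_{\mu_{j+1}}(z)-\Psi_{\mu_j}(z)\le\frac{\mu_j-\mu_{j+1}}{\mu_0}\Psi_{\mu_j}(z)+K_\beta\mu_{j+1}.$$

Since $\sum_j\mu_j<\infty$, the values of $\Psi$ are bounded along the run and their increases are summable. The decreases $\pi$ of all the inner iterations are therefore summable too. By (5.2), $x$ is bounded. By (3.4) and (5.2), so is $\lambda^\top c(x)\le2\mu(H(v)+m)$.

*The multipliers are bounded.* Convexity of $\ell(\cdot,\lambda)$ gives

$$\lambda^\top c(\bar x)\le f(\bar x)-f(x)+\lambda^\top c(x)+\rho\|x-\bar x\|.$$

Since $c(\bar x)>0$, both $\|\lambda\|$ and $b+L(\lambda)$ are at most $\Gamma_1(1+\rho)$ at every iterate. With $\Gamma_2=\Gamma_1^2/(\omega a)$, the second inequality of (3.6) gives $\Gamma_1\alpha\|d^x\|\le(\alpha+\Gamma_2\pi)/2$. The first one then yields

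$$1+\rho_+\le(1-\alpha)(1+\rho)+\alpha+\tfrac12(\alpha+\Gamma_2\pi)(1+\rho_+).$$

Put $U=\max(2,1+\rho)$. The first two terms on the right add up to at most $(1-\alpha/2)U$. Rearranging and dividing by $1-\alpha/2\ge1/2$, we obtain $(1-\Gamma_2\pi)(1+\rho_+)\le U$, and hence

$$(1-\Gamma_2\pi)U_+\le U.$$

The quantity $U$ does not change when $\mu$ is reduced. Since the numbers $\pi$ are summable, $U$ is bounded, and so is $\lambda$.

*The iteration count.* The lemmas of Section 3 now hold with fixed $\chi$ and $\gamma$. Consider the potential

$$W=(\Psi_\mu+\gamma\rho^2)/\mu\ge0.$$

By Lemma 3.4, an inner iteration decreases $W$ by at least $(\pi/2+\alpha\gamma\rho^2)/\mu$.

Suppose that this iteration starts from a point violating (2.7). If $\delta>\theta/4$, Lemma 3.2 gives $\pi\ge\zeta\mu\theta^2/(16\chi)$. If $\delta\le\theta/4$, Lemma 3.3 gives $\alpha\ge3\zeta/(4\chi)$ and $\|v-e\|\le\theta$, so that $\rho^2>\tau^2\mu$. In both cases $W$ decreases by at least a fixed positive amount. This applies to every inner iteration except possibly the first of each outer iteration. In particular, each $N_j$ is finite.

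Let $x^j$ be the last primal iterate of outer iteration $j$. Replacing $\mu_j$ by $\mu_{j+1}$ increases $W$ by at most

$$(\beta-1)\frac{f(x^j)-f^*}{\mu_j}+K_\beta+(\beta-1)\gamma\tau^2.$$

Therefore

$$\sum_{j=0}^JN_j\le\Gamma_3\sum_{j=0}^J\Big(1+\frac{f(x^j)-f^*}{\mu_j}\Big).\tag{5.3}$$

For $x^*\in X^*$, we have $f^*\ge\ell(x^*,\lambda)\ge\ell(x,\lambda)-\rho\|x-x^*\|$. With (2.7), this gives

$$f(x^j)-f^*\le2m\mu_j+\tau\sqrt{\mu_j}\,\operatorname{dist}(x^j,X^*).\tag{5.4}$$

Thus $f(x^j)-f^*=O(\sqrt{\mu_j})$, and the required accuracy is reached for some $J$ with $\mu_J^{-1/2}=O(1/\varepsilon)$. The right-hand side of (5.3) is $O(\mu_J^{-1/2})$, which proves the first bound. Under the growth condition, (5.4) gives $f(x^j)-f^*=O(\mu_j)$, and the right-hand side of (5.3) is $O(J+1)=O(\log(1/\varepsilon))$. □

The growth condition holds for linear programs and for convex quadratic programs with linear constraints [17]. The logarithmic bound thus covers such problems whenever they have a strictly feasible point and a nonempty bounded solution set, even if the primal and dual solutions are not unique.

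## A Algorithm

1. Choose $\omega,\theta\in(0,1)$, $0<\xi\le\xi'<1$, $\eta>0$, an integer $r\ge1$, $\beta>1$, $\mu_0>0$ and positive tolerances $\tau_j$. Set $z=\bar z\in Z$ and $j=0$. The memory is empty.
2. Form $M$ from the stored pairs by (2.6), and solve (2.2) with $\mu=\mu_j$.
3. Backtrack from $\alpha=1$ until (2.4) holds.
4. Compute the pair (2.5) and store it if it passes the storage test. Discard the oldest pair if more than $r$ are held. Set $z=z_+$.
5. If $z$ satisfies (2.7), set $\mu_{j+1}=\mu_j/\beta$ and increase $j$ by one, keeping $z$ and the memory. In either case, return to step 2.
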